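\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\bf On the Width Needed at Each Depth for\\ Polynomial In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Jadbabaie and Azizan showed that a Transformer block made of a bilinear feed-forward layer and linear self-attention needs one embedding coordinate per feature of its target, and that a deep model can spread these features over its blocks. We determine how much width each number of blocks can save. For polynomials of degree $p$ in $d$ variables and $L$ blocks, with $p\le2^L$ fixed, the necessary and sufficient embedding dimension has order $d^\alpha$. Here $\alpha=\lceil p/2\rceil$ if $p\le2^L-3$, $\alpha=p/2+1$ if $p=2^L-2$, and $\alpha=p$ otherwise. Below this order, no weights and no context length explain a constant fraction of the target's variance. At this order, a single attention head explains almost all of it from an optimal number of examples. In particular, depth can give no benefit at all, and cubics need as much width as quartics once $L\ge3$. For odd degrees, the lower bound exceeds parameter counting by a factor $\sqrt d$. It holds for feed-forward layers of unlimited size and any number of heads, and it comes from a version of the ``$2n+1$ rule'' of perturbation theory for linear attention.
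\end{abstract}

\section{Introduction}
In \emph{in-context learning} (ICL), a Transformer receives examples $(x_i,f(x_i))$ of an unknown function and must predict its value at a query, with its weights held fixed \citep{garg}. For linear $f$, linear self-attention can do this by taking gradient steps on the examples \citep{oswald}. For nonlinear $f$, linear self-attention is not enough, and the feed-forward layers must contribute.

\citet{sun} study this contribution in the \emph{bilinear Transformer}, which alternates gated feed-forward layers with linear self-attention. They prove that one block needs an embedding dimension as large as the number of features of the target. They then give a deep model that handles a few features per block, by block-coordinate descent. For degree $p$ in $d$ variables, it has embedding dimension $2d+1$ and takes $\Theta(d^{p-1})$ blocks to visit every monomial.

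In both constructions, each monomial occupies a row of some layer. At any fixed depth they therefore use width of order $d^p$, while the lower bound covers only one block. This leaves open whether the constructions can be improved and whether the lower bound extends to more blocks. We show that both happen, and we find the boundary between them for every degree and depth.

\subsection{Our contributions}
We use the architecture, prompt distribution and loss of \citet{sun} without modification.
\begin{itemize}
\item In Section~\ref{sec:main}, we give the order of the required width for every fixed $p$ and $L$. The upper bound factors a Hermite kernel into two low-rank kernels. An attention layer evaluates one factor, and the following feed-forward layer completes the other.
\item In Section~\ref{sec:odd}, we show that width $\Omega(d^{\lceil p/2\rceil})$ is necessary at every fixed depth. Counting the numbers that attention extracts from the context gives only $d^{p/2}$. Our bound allows polynomial feed-forward layers of bounded degree and any hidden size, and its exponent persists up to depth $o(\log d)$.
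\item In Section~\ref{sec:shallow}, we treat degrees close to $2^L$. For $p\in\{2^L-1,2^L\}$, the single-block bottleneck holds for $L$ blocks with the same leading constant. For quadratics, block-coordinate descent is asymptotically optimal with two blocks, while a third block reduces the width from $\Theta(d^2)$ to $\Theta(d)$.
\end{itemize}
Appendix~\ref{app:ext} treats smooth feed-forward layers and measures the cost of hiding the label from the feed-forward layers.

\subsection{Related works}
The closest work is \citet{sun}. Later constructions for nonlinear ICL build polynomial or spline features with attention \citep{hsu}, or approximate local polynomial estimators \citep{ching}. They also form the features explicitly before regressing on them. \citet{gatmiry} prove depth lower bounds for linear regression, and \citet{raj} study depth under communication constraints. The view of linear attention as a context-dependent linear map, which may move labels into other rows, appears in \citet{vladymyrov}.

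Our capacity estimate, Lemma~\ref{lem:cap}, is a standard kind of consequence of the sign-pattern bound of \citet{warren}. Such arguments go back at least to \citet{maiorov} in approximation theory, and \citet{arda} use a similar bound on polynomial images to compare attention with state-space models. We include a proof because we need $\log(N/M)$ in place of $\log N$.

Splitting monomials in half is a classical way to save multiplications; see \citet{lovett}. \citet{sergeev} showed that order $d^{\lceil p/2\rceil}$ multiplications are needed to evaluate a general polynomial of degree $p$ exactly. Our bound has the same exponent, but it places no limit on the number of multiplications and rules out even weak approximation. Its proof adapts Wigner's $2n+1$ rule, by which a stationary value is determined to order $2n+1$ by the variables and multipliers to order $n$ \citep{helgaker,gonze}. The new observation is that the attention matrices drop out of the resulting formula.

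\section{Problem Setting}\label{sec:setting}

\subsection{In-context learning}
Fix a degree $p\ge2$. The inputs $x_1,\dots,x_n$ and the query $x$ are independent $\mathcal N(0,\mathbf I_d)$ vectors. The target and labels are
\[
f(x)=\sum_{|\mu|\le p}w_\mu x^\mu,\qquad w_\mu\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),\qquad y_i=f(x_i).
\]
The \emph{embedding dimension}, or width, is $\bar d\ge d+1$, and we put $D=\bar d+1$. The context tokens are $(1,x_i,\mathbf 0,y_i)\in\RR^D$, and the query token is $(1,x,\mathbf 0,0)$. We call the coordinates of a token \emph{rows}, and the last one the \emph{label row}.

\subsection{Transformer architecture}
A Transformer with $L$ blocks maps each token $z_0$ through
\begin{equation}\label{eq:forward}
u_\ell=F_\ell(z_{\ell-1}),\qquad z_\ell=T_\ell u_\ell,\qquad \ell=1,\dots,L.
\end{equation}
In a \textbf{bilinear Transformer}, the two layers are as follows.
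\begin{itemize}
\item \textsc{Feed-forward layer:} for weights $\mathbf W_{\ell,0},\mathbf W_{\ell,1}\in\RR^{\bar d\times\bar d}$,
\[
F_\ell(z)=z+\big(\mathrm{diag}(\mathbf W_{\ell,0},0)z\big)\odot\big(\mathrm{diag}(\mathbf W_{\ell,1},0)z\big).
\]
The label row is masked, so this layer neither reads nor changes it.
\item \textsc{Attention layer:} if $u_{\ell,i}$ is the value of $u_\ell$ at the $i$th context token, then
\[
T_\ell=\mathbf I+\mathbf P_\ell H_\ell\mathbf Q_\ell,\qquad H_\ell=\frac1n\sum_{i=1}^n u_{\ell,i}u_{\ell,i}^\top,\qquad \mathbf P_\ell,\mathbf Q_\ell\in\RR^{D\times D}.
\]
This is masked linear self-attention, written for one token.
\end{itemize}
Our lower bounds cover a larger class. In a \textbf{degree-$m$ Transformer}, $F_\ell$ applies an arbitrary polynomial map of degree at most $m$ to the first $\bar d$ rows, and $T_\ell$ is an arbitrary affine function of $H_\ell$. This permits any hidden size and any number of heads. Bilinear Transformers have $m=2$.

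\subsection{In-context learning objective}
The prediction $\hat y(x)$ is the label row of $z_L$ at the query. With the sign convention of \citet{sun}, the loss is
\[
\LL=\EE\big[(\hat y(x)+f(x))^2\big].
\]
Let $\LL^\star(L,\bar d)$ be its infimum over all context lengths and all bilinear Transformers of the given size. Asymptotic notation refers to $d\to\infty$. Constants may depend on $p$ and $L$ unless stated otherwise, but never on the weights or on $n$.

For functions, $\inner\cdot\cdot$ and $\norm\cdot$ refer to $L^2(\mathcal N(0,\mathbf I_d))$. Put
\[
N=\binom dp,\qquad \xi=(w_S)_{|S|=p}\sim\mathcal N(0,\mathbf I_N),\qquad \pi(g)=\big(\inner g{x^S}\big)_{|S|=p},
\]
where $S$ ranges over subsets of $\{1,\dots,d\}$ and $x^S=\prod_{j\in S}x[j]$. Each $x^S$ has unit norm and is orthogonal to every other monomial of degree at most $p$. Only $O(d^{p-1})$ of these monomials are not of the form $x^S$. Hence $\pi(f)=\xi$, and the zero predictor has loss $N+O(d^{p-1})$. By Bessel's inequality,
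\begin{equation}\label{eq:bessel}
\LL\ge\EE\norm{\xi+\pi(\hat y)}^2.
\end{equation}

\section{Solving Polynomial In-context Learning at Minimal Width}\label{sec:main}

\subsection{The width exponent}
For $2\le p\le2^L$, define
\[
\alpha(p,L)=\begin{cases}
\lceil p/2\rceil&\text{if }p\le2^L-3,\\
p/2+1&\text{if }p=2^L-2,\\
p&\text{if }p\in\{2^L-1,\,2^L\}.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix $p\ge2$ and $L\ge1$.
\begin{enumerate}
\item[(a)] If $p>2^L$, every degree-$2$ Transformer with $L$ blocks has $\LL\ge N$.
\item[(b)] If $p\le2^L$ and $\bar d=o(d^{\alpha(p,L)})$, every degree-$2$ Transformer with $L$ blocks has $\LL\ge(1-o(1))N$, uniformly over weights and context lengths.
\item[(c)] If $p\le2^L$, there is a bilinear Transformer with $L$ blocks and $\bar d=O(d^{\alpha(p,L)})$ such that, for every $n$,
\[
\frac{\LL}{N}=O\Big(\frac1d+\frac Nn\Big).
\]
\end{enumerate}
\end{theorem}

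\begin{table}[h]
\centering
\begin{tabular}{c|ccccccc}
 &$p=2$&$3$&$4$&$5$&$6$&$7$&$8$\\\hline
$L=1$&2&--&--&--&--&--&--\\
$L=2$&2&3&4&--&--&--&--\\
$L=3$&1&2&2&3&4&7&8\\
$L\ge4$&1&2&2&3&3&4&4
\end{tabular}
\caption{The exponent $\alpha(p,L)$. A dash means that no width suffices. The entry $p=2$, $L=1$ is due to \citet{sun}.}
\end{table}

Part (a) is immediate. For a fixed context, $\hat y$ has degree at most $2^L<p$, so $\pi(\hat y)=0$ in \eqref{eq:bessel}. We explain part (c) next and derive part (b) in Section~\ref{sec:lower}.

\begin{remark}
The context length in (c) has optimal order for any fixed relative loss in $(0,1)$. Given the inputs and the coefficients outside $\xi$, the labels are $n$ affine measurements of $\xi$. So \eqref{eq:bessel} gives $\LL\ge N-n$ for every predictor. This also shows that the dimension dependence $O(d^2/n)$ stated in Theorem~2 of \citet{sun} cannot hold. We do not use that theorem.
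\end{remark}

\subsection{Bilinear Transformers as product-kernel estimators}
Attention scores have rank at most $D$. A product of two such kernels can have rank of order $D^2$, and a bilinear Transformer can compute these products.

Let $h=2^{L-1}$. For an integer $a\ge1$, call a polynomial $A(y,t,\rho)$ \emph{$a$-admissible} if each of its monomials $y^it^j\rho^l$ satisfies
\begin{equation}\label{eq:adm}
j\le a,\qquad j+2i\le h,\qquad j+2l\le h.
\end{equation}

\begin{proposition}\label{prop:product}
Let $L\ge2$, and let $A$ and $B$ be $a$-admissible. There is a bilinear Transformer with $L$ blocks and $\bar d=O(d^a)$ whose prediction, for every $n$, is
\[
\hat y(x)=\frac1n\sum_{i=1}^n(AB)\big(y_i,\inner{x_i}x,\norm x^2\big).
\]
\end{proposition}

We obtain Theorem~\ref{thm:main}(c) from this in two steps. Full proofs are in Appendix~\ref{app:upper}.

\underline{Step 1:} Let $\mathrm{He}_p$ be the monic Hermite polynomial for the standard Gaussian. Averaging the labels against $\norm x^p\mathrm{He}_p(\inner{x_i}x/\norm x)/p!$ estimates the degree-$p$ part of $f$ without bias. The roots of $\mathrm{He}_p$ are real and symmetric, so this kernel is a product of quadratic factors and at most one linear factor. We share them between $A$ and $B$.

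\underline{Step 2:} When $p\equiv2\pmod4$, the number of quadratic factors is odd, so they cannot be shared evenly. We split the last one by placing the label in both the keys and the values. This creates two extra terms. Both are multiples of a kernel that is odd in the context input, which makes their bias small.

\section{Limitations of Deep Bilinear Transformers}\label{sec:lower}
Our lower bounds use the fact that a polynomial family with few parameters cannot correlate well with a Gaussian vector. For a map $\Phi:\RR^M\to\RR^{N\times r}$, let $\omega_\Phi(\xi)$ be the supremum over $\theta$ of the length of the projection of $\xi$ onto the column space of $\Phi(\theta)$. Every $v$ in one of these column spaces satisfies
\begin{equation}\label{eq:omega}
|\inner\xi v|\le\omega_\Phi(\xi)\norm v,\qquad \norm{\xi+v}^2\ge\norm\xi^2-\omega_\Phi(\xi)^2.
\end{equation}

\begin{lemma}\label{lem:cap}
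Let $M,N,r,\Delta$ be positive integers, let $\Phi$ be polynomial of degree at most $\Delta$, and let $\xi\sim\mathcal N(0,\mathbf I_N)$. For an absolute constant $C$:
\begin{enumerate}
\item[(a)] if $r=1$, then $\EE\,\omega_\Phi^2\le CM\log(e+\Delta N/M)$;
\item[(b)] for every $r$, $(\EE\,\omega_\Phi^2)^{1/2}\le\sqrt r+C\sqrt{M\log(e\Delta rN)}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cap}. The obvious parameters are the $LD^2$ entries of $T_1,\dots,T_L$, and they give $\bar d=\Omega(d^{p/2})$. To go beyond this, we need smaller parameterizations.

\subsection{A barrier at every fixed depth}\label{sec:odd}
The first one describes the $p$th derivatives of the prediction at a single point. Write $\partial_S=\prod_{j\in S}\partial/\partial x[j]$.

\begin{lemma}\label{lem:jet}
Let $F_1,\dots,F_L:\RR^D\to\RR^D$ be smooth, let $k=\lfloor p/2\rfloor$, and let $M=2LD\binom{d+k}k$. There is a smooth map $\Phi:\RR^M\to\RR^N$, depending only on the $F_\ell$, such that
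\[
\big(\partial_S\hat y(x)\big)_{|S|=p}\in\Phi(\RR^M)
\]
for every $x$ and all matrices $T_1,\dots,T_L$ in \eqref{eq:forward}. If the $F_\ell$ are polynomial of degree at most $m$, then $\Phi$ is polynomial of degree at most $m+1$.
\end{lemma}

The parameters are the order-$k$ Taylor coefficients of the forward activations and of the backpropagated gradients. They determine the derivatives of the prediction of orders $k+1,\dots,2k+1$. The matrices $T_\ell$ do not appear because linear maps commute with truncating a Taylor series. For cubics, a layer thus contributes $O(Dd)$ parameters, although its attention matrix has $D^2$ entries.

Averaging these derivatives over the query gives a bound on the loss.

\begin{theorem}\label{thm:odd}
Let $m\ge2$, and let $M$ be as in Lemma~\ref{lem:jet}. Every degree-$m$ Transformer with $L$ blocks satisfies, at every context length,
\[
\LL\ge N-C_p\Big(m^{pL}M\log\big(e+mN/M\big)+d^{p-1}\Big),
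\]
where $C_p$ depends only on $p$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:odd}. For fixed $m$ and $L$, the condition $\bar d=o(d^{\lceil p/2\rceil})$ gives $M=o(N)$, and hence $\LL\ge(1-o(1))N$. This is Theorem~\ref{thm:main}(b) for $p\le2^L-3$.

\begin{remark}
The depth may grow with $d$. Fix $\varepsilon>0$. A degree-$2$ Transformer with $\bar d\le d^{\lceil p/2\rceil-\varepsilon}$ and $L\le\frac{\varepsilon}{2p}\log_2d$ still has $\LL\ge(1-o(1))N$.
\end{remark}

\subsection{When depth does not remove the bottleneck}\label{sec:shallow}
The other parameterizations track how the labels enter. Because of the mask, a label misses the first multiplication and behaves like a feature of degree two. When $p$ is close to $2^L$, this leaves the first $L-1$ attention layers with too few label-dependent statistics. The last attention layer can only combine $D$ functions of the query.

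\begin{theorem}\label{thm:shallow}
The following statements hold uniformly in $\bar d$. The lower bounds hold for all degree-$2$ Transformers.
\begin{enumerate}
\item[(a)] If $p\in\{2^L-1,2^L\}$, then $\LL^\star(L,\bar d)=(N-\bar d)_++o(N)$.
\item[(b)] If $p=2^L-2$, then $\LL^\star(L,\bar d)\ge N-O\big(M\log(e+N/M)\big)$ with $M=\bar d\,d^{p/2-1}$.
\item[(c)] If $p=L=2$, then $\LL^\star(2,\bar d)=(N-2\bar d)_++o(N)$, and block-coordinate descent attains this value.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:shallow}. Parts (a) and (b) supply the remaining cases of Theorem~\ref{thm:main}(b). Part (a) says that $L$ blocks learn only one feature per row, as a single block does.

\section{Conclusion and Future Work}
At fixed depth, the feature-by-feature constructions of \citet{sun} have the optimal order of width for the two largest reachable degrees, and for quadratics with two blocks. In all other reachable cases they can be improved by a power of $d$, down to $d^{\alpha(p,L)}$ and no further.

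These results concern what the architecture can express, and we do not show that training finds our weights. The construction in Theorem~\ref{thm:main}(c) leaves a relative bias of $O(1/d)$. We have not determined the leading constants outside Theorem~\ref{thm:shallow}(a,c). We also do not know whether the factor $m^{pL}$ in Theorem~\ref{thm:odd} can be replaced by a polynomial in $L$.

\begin{thebibliography}{99}
\bibitem[Arda et~al.(2026)]{arda} E.~Arda, S.~Cayci, and A.~Eryilmaz. A comparative analysis of attention versus state-space models for in-context learning. arXiv:2609.32341, 2026.
\bibitem[Ching et~al.(2026)]{ching} M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood, and R.~J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.
\bibitem[Garg et~al.(2022)]{garg} S.~Garg, D.~Tsipras, P.~Liang, and G.~Valiant. What can transformers learn in-context? A case study of simple function classes. \emph{NeurIPS}, 2022.
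\bibitem[Gatmiry et~al.(2024)]{gatmiry} K.~Gatmiry, N.~Saunshi, S.~J. Reddi, S.~Jegelka, and S.~Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
\bibitem[Goldberg and Jerrum(1995)]{gj} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[Gonze(1995)]{gonze} X.~Gonze. Perturbation expansion of variational principles at arbitrary order. \emph{Physical Review A}, 52, 1995.
\bibitem[Helgaker and J{\o}rgensen(1988)]{helgaker} T.~Helgaker and P.~J{\o}rgensen. Analytical calculation of geometrical derivatives in molecular electronic structure theory. \emph{Advances in Quantum Chemistry}, 19, 1988.
\bibitem[Hsu et~al.(2026)]{hsu} A.~Hsu, Z.~Shen, W.~Liao, and R.~Lai. Understanding in-context learning for nonlinear regression with transformers: Attention as featurizer. arXiv:2605.05176, 2026.
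\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Lovett(2011)]{lovett} S.~Lovett. Computing polynomials with few multiplications. \emph{Theory of Computing}, 7, 2011.
\bibitem[Maiorov(1999)]{maiorov} V.~E. Maiorov. On best approximation by ridge functions. \emph{Journal of Approximation Theory}, 99, 1999.
\bibitem[Raj and Reddy(2026)]{raj} R.~Raj and G.~Reddy. When does depth matter for in-context learning? Adaptive inference in deep transformers. arXiv:2606.16694, 2026.
\bibitem[Sergeev(2024)]{sergeev} I.~S. Sergeev. On the multiplicative complexity of polynomials. \emph{Discrete Mathematics and Applications}, 34, 2024.
\bibitem[Sun et~al.(2025)]{sun} H.~Sun, A.~Jadbabaie, and N.~Azizan. On the role of Transformer feed-forward layers in nonlinear in-context learning. arXiv:2501.18187, 2025.
\bibitem[Vladymyrov et~al.(2024)]{vladymyrov} M.~Vladymyrov, J.~von Oswald, M.~Sandler, and R.~Ge. Linear transformers are versatile in-context learners. \emph{NeurIPS}, 2024.
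\bibitem[von Oswald et~al.(2023)]{oswald} J.~von Oswald et al. Transformers learn in-context by gradient descent. \emph{ICML}, 2023.
\bibitem[Warren(1968)]{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.
\end{thebibliography}

\appendix

\section{Extension to other feed-forward layers}\label{app:ext}
Lemma~\ref{lem:jet} applies to all smooth feed-forward networks, including SwiGLU networks of any size. For these it rules out exact representation.

\begin{corollary}
Fix smooth $F_1,\dots,F_L$ with $2LD\binom{d+k}k<N$, where $k=\lfloor p/2\rfloor$. For almost every target $f$, no matrices $T_1,\dots,T_L$ make $\hat y=-f$ on a nonempty open set.
\end{corollary}
\begin{proof}
Since $\partial_Sf=w_S$ for $|S|=p$, equality would put $-\xi$ in $\Phi(\RR^M)$. A smooth image of $\RR^M$ has measure zero in $\RR^N$ when $M<N$.
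\end{proof}

The label mask has a polynomial cost. For example, with $p=7$ and $L=3$, removing it reduces the required width from order $d^7$ to order $d^4$.

\begin{corollary}
If the feed-forward layers may read the label row, Theorem~\ref{thm:main} holds with exponent $\lceil p/2\rceil$ for $p<2^L$ and exponent $p$ for $p=2^L$.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:odd} does not use the mask. In Appendices~\ref{app:upper} and~\ref{app:shallow}, give $y$ weight one. For $p=2^L$, the label-dependent moments in the proof of Theorem~\ref{thm:shallow}(a) have degree at most $2^L-1=p-1$ in $x$, so that proof still applies, as does Case~0 below. For $p<2^L$, the middle condition in \eqref{eq:adm} becomes $j+i\le h$. Since $\lfloor p/2\rfloor\le h-1$, the factorizations in Cases~1 and~3 below are then admissible.
\end{proof}

\section{Proofs of Proposition~\ref{prop:product} and Theorem~\ref{thm:main}(c)}\label{app:upper}

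\subsection{Proof of Proposition~\ref{prop:product}}
Each new quantity is written into its own initially zero row, and unspecified weights are zero. Call a function of a token's original pair $(x,y)$ \emph{available} if it is a linear combination of the first $\bar d$ rows. A bilinear layer can make any collection of products of two available functions available, at one row per product.

The first row stays equal to $1$, so $e_1^\top H_\ell e_1=1$. Consequently,
\begin{equation}\label{eq:copy}
\mathbf P=e_re_1^\top,\quad \mathbf Q=e_1c^\top\qquad\Longrightarrow\qquad T=\mathbf I+e_rc^\top.
\end{equation}
Thus attention can add any linear function of a token to any row of that token.

\paragraph{Step 1: features.}
Write $\rho=\norm x^2$. Give each $x[j]$ weight one, and give $y$ and $\rho$ weight two. Let $\mathcal D$ consist of the functions $x^\mu y^i$ and $x^\mu\rho^i$ that have $|\mu|\le a$ and weight at most $h$. Then $|\mathcal D|=O(d^a)$.

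The first bilinear layer makes all elements of weight at most two available, except for $y$, which is in the label row. It uses the $d$ rows $x[j]^2$ for $\rho$. If $L\ge3$, the first attention layer makes $y$ available by \eqref{eq:copy}.

For $\ell\ge1$, an element of $\mathcal D$ with weight in $(2^\ell,2^{\ell+1}]$ is a product of two elements of weight at most $2^\ell$. To see this, list its factors of weight two first, and cut the list where the total reaches the even number $2^\ell$. By induction, after bilinear layer $L-1$ every element of $\mathcal D$ is a linear function of the token, and those not involving $y$ are available.

\paragraph{Step 2: the product.}
Let $(x',y')$ denote a context pair and put $t=\inner{x'}x$. Expanding the powers of $t$ gives
\[
A(y',t,\rho)=\sum_r a'_r(x',y')\,a_r(x),\qquad B(y',t,\rho)=\sum_s b'_s(x',y')\,b_s(x).
\]
Each sum has $O(d^a)$ terms, and by \eqref{eq:adm} each factor is a scalar multiple of an element of $\mathcal D$. In attention layer $L-1$, we can therefore choose $\mathbf Q$ so that the score is $B(y',t,\rho)$, and $\mathbf P$ so that the value places $a'_r(x',y')$ in a new row for each $r$. At the query, this row becomes
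\[
o_r=\frac1n\sum_{i=1}^n a'_r(x_i,y_i)\,B\big(y_i,\inner{x_i}x,\rho\big).
\]
The last bilinear layer forms the products $a_r(x)o_r$. The last attention layer adds their sum to the label row by \eqref{eq:copy}. The query's label row was zero until then, so the prediction is as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}
We use Gaussian hypercontractivity: for fixed $q$, a polynomial of bounded degree in Gaussian variables has $L^q$ norm at most a constant times its $L^2$ norm \citep[Chapter~5]{janson}. With $y=f(x')$, $t=\inner{x'}x$ and $\rho=\norm x^2$, it gives, jointly over $(w,x',x)$,
\begin{equation}\label{eq:mom}
\norm y_{L^q}=O(d^{p/2}),\qquad \norm t_{L^q}=O(d^{1/2}),\qquad \norm\rho_{L^q}=O(d).
\end{equation}
Each prediction below is an average of $n$ terms that are i.i.d.\ given $(w,x)$. Its loss is at most its mean squared bias plus $1/n$ times the second moment of one term.

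\paragraph{Case 0: $p\in\{2h-1,2h\}$.}
Here $h\le p-1$. The first $L-1$ bilinear layers compute all monomials of degree at most $h$ in $O(d^{p-1})$ rows. The last one computes $x^S$ for $S$ in any chosen family $\mathcal S$ of $p$-sets. The last attention layer outputs $-\frac1n\sum_iy_i\sum_{S\in\mathcal S}x_i^Sx^S$, whose conditional mean is $-\sum_{S\in\mathcal S}w_Sx^S$. The inner sum has $L^2$ norm at most $\sqrt N$, so
\begin{equation}\label{eq:plain}
\bar d=|\mathcal S|+O(d^{p-1}),\qquad \LL\le N-|\mathcal S|+O(d^{p-1}+N^2/n).
\end{equation}
Taking $|\mathcal S|=N$ proves this case.

\medskip
In the other cases $L\ge2$, so $h$ is even. Let $k=\lfloor p/2\rfloor$, and let $\tau_1,\dots,\tau_k$ be the positive roots of $\mathrm{He}_p$. Define
\[
K=\norm x^p\,\mathrm{He}_p(t/\norm x)=t^{p-2k}\prod_{j=1}^k(t^2-\tau_j^2\rho).
\]
Let $f_p$ be the homogeneous degree-$p$ part of $f$. Integrating by parts $p$ times in the direction of $x$ gives
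\begin{equation}\label{eq:reproduce}
\EE_{x'}[f(x')K]=\EE_{x'}\big[(x\cdot\nabla_{x'})^pf(x')\big]=p!\,f_p(x).
\end{equation}
We count $t$ as having degree one and $\rho$ as having degree two.

\paragraph{Case 1: $p\le2h-3$ and $p\not\equiv2\pmod4$.}
Write $K=K_1K_2$ with degrees $k$ and $p-k$. This is possible because either both degrees are even, or exactly one is odd and receives the factor $t$. Put $A=yK_1$ and $B=K_2$. As $k\le h-2$, both are $\lceil p/2\rceil$-admissible.

\paragraph{Case 2: $p=2h-2$.}
Write $K=K_1K_2$ with the even degrees $h-2$ and $h$. Then $A=yK_1$ and $B=K_2$ are $h$-admissible, and $h=p/2+1$.

\paragraph{Case 3: $p\le2h-3$ and $p\equiv2\pmod4$.}
Now $k$ is odd and $k\le h-2$. Write $\prod_{j<k}(t^2-\tau_j^2\rho)=R_1R_2$, with both factors of degree $k-1$. For $\sigma=d^{(p-1)/2}$, put
\[
A=R_1\,(yt-\sigma\tau_k^2\rho),\qquad B=R_2\,(t+y/\sigma).
\]
Both are $k$-admissible, and
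\begin{equation}\label{eq:extra}
AB=yK+\big(y^2/\sigma-\sigma\tau_k^2\rho\big)\,\varphi_x(x'),\qquad \varphi_x(x')=tR_1R_2.
\end{equation}

\paragraph{The loss in Cases 1--3.}
Apply Proposition~\ref{prop:product} to $-A/p!$ and $B$. By \eqref{eq:mom} and H\"older's inequality, $\EE(AB)^2=O(d^{2p})$, so the variance is $O(N^2/n)$. In Cases 1 and 2, the bias is $f-f_p$ by \eqref{eq:reproduce}, and $\EE\norm{f-f_p}^2=O(d^{p-1})$.

In Case 3, we must also bound the conditional mean of the second term of \eqref{eq:extra}. The function $\varphi_x$ is odd, so this mean equals $\inner{f^2}{\varphi_x}/\sigma$. For any odd $\varphi$, the Gaussian quadratic form
\[
\inner{f^2}\varphi=\sum_{\mu,\nu}w_\mu w_\nu\inner{x^{\mu+\nu}}\varphi
\]
has no terms with $|\mu+\nu|$ even. In particular its diagonal vanishes. Each multi-index has $O(1)$ representations as $\mu+\nu$, so
\[
\EE_w\inner{f^2}\varphi^2=2\sum_{\mu,\nu}\inner{x^{\mu+\nu}}\varphi^2\le C\sum_{|\beta|\le2p-1}\inner{x^\beta}\varphi^2\le C\norm G_{\rm op}\norm\varphi^2.
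\]
Here $G$ is the Gram matrix of the monomials of degree at most $2p-1$. Its entries are $O(1)$, and $G_{\beta\beta'}\ne0$ requires $\beta'=(\beta\bmod2)+2\gamma$ with $|\gamma|\le p-1$. Each row thus has $O(d^{p-1})$ nonzero entries, and $\norm G_{\rm op}=O(d^{p-1})$. Also $\EE_x\norm{\varphi_x}^2=O(d^{p-1})$ by \eqref{eq:mom}. The extra bias therefore has mean square $O(d^{2p-2}/\sigma^2)=O(d^{p-1})$.

In every case, $\LL=O(d^{p-1}+N^2/n)$. \qed

\section{Proof of Lemma~\ref{lem:cap}}\label{app:cap}
We may assume $M\le N$, since $\omega_\Phi(\xi)\le\norm\xi$. We use two standard facts.
\begin{itemize}
\item If $s\ge M$, then $s$ real polynomials of degree at most $\Delta$ in $M$ variables realize at most $(8e\Delta s/M)^M$ sign patterns in $\{-,0,+\}^s$ \citep{warren,gj}.
\item If $X_1,\dots,X_J$ are nonnegative $1$-Lipschitz functions of $\xi$ with means at most $b$, then Gaussian concentration and a union bound give
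\begin{equation}\label{eq:max}
\big(\EE\max_jX_j^2\big)^{1/2}\le b+C\sqrt{\log(2J)}.
\end{equation}
\end{itemize}

\paragraph{Part (a).}
For $\Phi(\theta)\ne0$, let $v=\Phi(\theta)/\norm{\Phi(\theta)}$. Fewer than $M$ coordinates satisfy $|v_i|>M^{-1/2}$. Set these to zero, and round the others toward zero to multiples of $\eta=\sqrt M/N$. Call the result $\tilde v$, and note that $\norm{\tilde v}\le1$.

The vector $\tilde v$ is determined by the signs of the polynomials $\Phi_i$ and $\Phi_i^2-c^2\norm\Phi^2$, where $c=M^{-1/2}$ or $c=j\eta$ with $1\le j\le N/M$. There are at most $3N^2/M$ of them, each of degree at most $2\Delta$. So $\tilde v$ takes at most $(48e\Delta N^2/M^2)^M$ values. Moreover,
\[
\omega_\Phi(\xi)\le\max_{\tilde v}|\inner\xi{\tilde v}|+\sqrt{M/N}\,\norm\xi+\max_{|I|=M}\norm{\xi_I}.
\]
The middle term has second moment $M$. By \eqref{eq:max} and $\binom NM\le(eN/M)^M$, the other two have second moments $O(M\log(e+\Delta N/M))$.

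\paragraph{Part (b).}
For $s>0$, let $R(\theta,s)=\Phi(\Phi^\top\Phi+s\mathbf I)^{-1}\Phi^\top$. This matrix has operator norm at most $1$ and Frobenius norm at most $\sqrt r$. As $s\downarrow0$, it tends to the projection onto the column space of $\Phi(\theta)$.

Its entries are ratios of polynomials in $(\theta,s)$ of degree at most $2\Delta r$, with positive denominator. Compare each entry with all multiples of $N^{-2}$ in $[-1,1]$. By the sign-pattern bound, there are at most $\exp(CM\log(e\Delta rN))$ outcomes. Choose one matrix $R_j$ for each outcome. Matrices with the same outcome differ by at most $1/N$ in operator norm, so
\[
\omega_\Phi(\xi)\le\max_j\norm{R_j\xi}+\norm\xi/N.
\]
Now apply \eqref{eq:max} with $b=\sqrt r$. \qed

\section{Proofs of Lemma~\ref{lem:jet} and Theorem~\ref{thm:odd}}\label{app:odd}

\subsection{Proof of Lemma~\ref{lem:jet}}
Fix $x$ and $T_1,\dots,T_L$, and view the activations at the query $x+\delta$ as functions of $\delta\in\RR^d$. Let $[\,\cdot\,]_k$ denote the Taylor polynomial of order $k$ at $\delta=0$. Put $\bar z_\ell=[z_\ell]_k$ and $\bar u_\ell=[u_\ell]_k$. Then
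\begin{equation}\label{eq:trunc}
\bar z_0=z_0,\qquad \bar u_\ell=[F_\ell(\bar z_{\ell-1})]_k,\qquad \bar z_\ell=T_\ell\bar u_\ell.
\end{equation}
The first identity holds because $z_0$ is affine and $k\ge1$. The second holds because $z_{\ell-1}-\bar z_{\ell-1}=O(\norm\delta^{k+1})$. The third holds exactly because $T_\ell$ is linear and independent of $\delta$. Define
\begin{equation}\label{eq:res}
r_\ell=F_\ell(\bar z_{\ell-1})-[F_\ell(\bar z_{\ell-1})]_k=O(\norm\delta^{k+1}).
\end{equation}

Let $G_\ell$ be the map from $u_\ell$ to the prediction. That is, $G_L(u)=e_D^\top T_Lu$ and $G_\ell(u)=G_{\ell+1}(F_{\ell+1}(T_\ell u))$. By \eqref{eq:trunc},
\[
\hat y(x+\delta)=G_1(\bar u_1+r_1),\qquad G_\ell(\bar u_\ell)=G_{\ell+1}(\bar u_{\ell+1}+r_{\ell+1})\quad(\ell<L).
\]
Telescoping gives the exact identity
\[
\hat y(x+\delta)=G_L(\bar u_L)+\sum_{\ell=1}^L\big(G_\ell(\bar u_\ell+r_\ell)-G_\ell(\bar u_\ell)\big).
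\]
Put $\lambda_\ell=[\nabla G_\ell(\bar u_\ell)]_k$. By Taylor's theorem and \eqref{eq:res}, the $\ell$th summand is
\[
\nabla G_\ell(\bar u_\ell)^\top r_\ell+O(\norm{r_\ell}^2)=\lambda_\ell^\top r_\ell+O(\norm\delta^{2k+2}).
\]
The term $G_L(\bar u_L)$ is a polynomial of degree at most $k$, and $k<p<2k+2$. Hence, for $|S|=p$,
\begin{equation}\label{eq:rule}
\partial_S\hat y(x)=\text{the coefficient of }\delta^S\text{ in }\sum_{\ell=1}^L\lambda_\ell^\top\Big(F_\ell(\bar z_{\ell-1})-[F_\ell(\bar z_{\ell-1})]_k\Big).
\end{equation}

Define $\Phi$ by the right side of \eqref{eq:rule}, now treating $\bar z_0,\dots,\bar z_{L-1}$ and $\lambda_1,\dots,\lambda_L$ as arbitrary $\RR^D$-valued polynomials of degree at most $k$. Together they have $M$ coefficients. The map $\Phi$ is smooth and depends only on the $F_\ell$. If the $F_\ell$ have degree at most $m$, then $\Phi$ has degree at most $m$ in the coefficients of the $\bar z_\ell$ and is linear in those of the $\lambda_\ell$. \qed

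\subsection{Proof of Theorem~\ref{thm:odd}}
Let $\Phi$ be the map of Lemma~\ref{lem:jet}, which does not depend on the target or the context. Fix a target and a context, and put $J(x)=(\partial_S\hat y(x))_{|S|=p}$. Gaussian integration by parts gives $\pi(\hat y)=\EE_xJ(x)$.

Expanding a polynomial $g$ in the Hermite basis shows that $\sum_j\norm{\partial_jg}^2\le(\deg g)\norm g^2$. Since $\deg\hat y\le m^L$, applying this $p$ times gives
\[
\EE_x\norm{J(x)}^2\le m^{pL}\norm{\hat y}^2.
\]
Every $J(x)$ lies in the image of $\Phi$, so by \eqref{eq:omega},
\[
|\inner\xi{\pi(\hat y)}|\le\omega_\Phi(\xi)\,\EE_x\norm{J(x)}\le m^{pL/2}\,\omega_\Phi(\xi)\,\norm{\hat y}.
\]
Write $f=\sum_Sw_Sx^S+f_\perp$. The two parts are orthogonal, and $\EE\norm{f_\perp}^2\le C_pd^{p-1}$. We have shown that $|\inner f{\hat y}|\le b\norm{\hat y}$ with $b=m^{pL/2}\omega_\Phi(\xi)+\norm{f_\perp}$. Therefore
\[
\norm{f+\hat y}^2\ge\norm f^2-b^2\ge\norm\xi^2-2m^{pL}\omega_\Phi(\xi)^2-\norm{f_\perp}^2.
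\]
Take expectations and apply Lemma~\ref{lem:cap}(a) with $\Delta=m+1$. \qed

\section{Proof of Theorem~\ref{thm:shallow}}\label{app:shallow}
Fix a degree-$2$ Transformer and condition on $x_1,\dots,x_n$. The vector $\xi$ remains standard Gaussian. Write $\Eh$ for the average over the context.

Given $H_1,\dots,H_{\ell-1}$, the activation $u_\ell$ is the same polynomial $u_\ell(x,y)$ at every token, with $y=0$ at the query. Give the monomial $x^\mu y^i$ weight $|\mu|+2i$. Because of the mask, $u_1=(\phi(x),y)$ for a fixed quadratic map $\phi$, so its entries have weight at most two. Attention does not increase the maximum weight, and a feed-forward layer at most doubles it. We obtain three facts.
\begin{enumerate}
\item[(i)] The entries of $u_\ell$ have weight at most $2^\ell$.
\item[(ii)] Their coefficients are polynomials in $H_1,\dots,H_{\ell-1}$, of degree bounded in terms of $L$.
\item[(iii)] The prediction is $\hat y(x)=c^\top u_L(x,0)$ for some context-dependent $c\in\RR^D$.
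\end{enumerate}

\paragraph{Part (a).}
Let $\theta$ list the moments $\Eh[x^\mu y^i]$ with $i\ge1$ and $|\mu|+2i\le2^L$. These have $|\mu|\le2^L-2\le p-1$, so there are $O(d^{p-1})$ of them. The moments with $i=0$ are fixed by the conditioning.

For $\ell\le L-1$, the entries of $u_\ell u_\ell^\top$ have weight at most $2^L$. By (ii) and induction, $H_1,\dots,H_{L-1}$ are polynomial functions of $\theta$ of bounded degree, and so are the coefficients of $u_L$. Let $\Phi(\theta)\in\RR^{N\times D}$ have as columns the images under $\pi$ of the entries of $u_L(\cdot,0)$. The map $\Phi$ depends only on the weights and the inputs. By (iii), $\pi(\hat y)$ lies in the column space of $\Phi(\theta)$. For $\bar d\le N$, inequalities \eqref{eq:bessel} and \eqref{eq:omega} and Lemma~\ref{lem:cap}(b) give
\[
\LL\ge N-\Big(\sqrt D+O\big(\sqrt{d^{p-1}\log d}\,\big)\Big)^2=N-\bar d-o(N).
\]
For $\bar d>N$, the lower bound is trivial. For the upper bound, let $n\to\infty$ in \eqref{eq:plain} with $|\mathcal S|=\min\{N,\bar d-O(d^{p-1})\}$. If this number is negative, use the zero predictor.

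\paragraph{Part (b).}
For $\ell\le L-1$, let $q_\ell(x,y)$ be the vector of monomials of weight at most $2^\ell$ that are divisible by $y$. Its length is $O(d^{2^\ell-2})=O(d^{p/2-1})$. By (i),
\[
u_\ell(x,y)=\phi_\ell(x)+\Psi_\ell\,q_\ell(x,y),
\]
where $\phi_\ell=u_\ell(\cdot,0)$ and the matrix $\Psi_\ell$ holds the remaining coefficients. Define
\[
\Theta_\ell=\Eh\big[q_\ell\,(\phi_\ell+\tfrac12\Psi_\ell q_\ell)^\top\big],
\qquad\text{so that}\qquad
H_\ell=\Eh[\phi_\ell\phi_\ell^\top]+\Psi_\ell\Theta_\ell+\Theta_\ell^\top\Psi_\ell^\top.
\]
With the inputs fixed, $\Eh[\phi_\ell\phi_\ell^\top]$ is quadratic in the coefficients of $\phi_\ell$. By (ii) and induction, $H_\ell$ is a polynomial of bounded degree in $\Theta_1,\dots,\Theta_\ell$. By (iii),
\[
\pi(\hat y)=\Phi(\Theta_1,\dots,\Theta_{L-1},c)
\]
for a polynomial map $\Phi$ of bounded degree that depends only on the weights and the inputs. It has $O(\bar d\,d^{p/2-1})$ variables. The claim follows from \eqref{eq:bessel}, \eqref{eq:omega} and Lemma~\ref{lem:cap}(a).

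\paragraph{Part (c).}
For the lower bound, assume $\bar d\le N/2$, and condition also on the coefficients of $f$ outside $\xi$. The vector $\Eh[y\phi]\in\RR^{\bar d}$ is then affine in $\xi$. Let $V$ be the kernel of its linear part, so that $\dim V\ge N-\bar d$. Condition on the component of $\xi$ orthogonal to $V$. The component $\xi_V$ is still standard Gaussian on $V$, and every entry of $H_1$ is now fixed except $\theta=\Eh[y^2]$.

By (ii) and (iii), the projection of $\pi(\hat y)$ onto $V$ lies in the span of $D$ vectors that are polynomials of bounded degree in the single variable $\theta$. Applying Lemma~\ref{lem:cap}(b) within $V$ gives
\[
\LL\ge N-\bar d-\big(\sqrt D+O(\sqrt{\log d})\big)^2=N-2\bar d-o(N).
\]

For the upper bound, let $s_0=\min\{\lfloor(\bar d-d-1)/d\rfloor,\lfloor(d-1)/4\rfloor\}$. Use one spare row for each pair $(j,s)$ with $j\in\mathbb Z/d\mathbb Z$ and $1\le s\le s_0$. The first bilinear layer writes $x[j]x[j+s]$ there. The second adds $x[j](x[j+s+s_0]-x[j+s])$, which leaves $x[j]x[j+s+s_0]$. These $2s_0d$ monomials are distinct and orthonormal.

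In both attention layers, take $\mathbf P=e_De_D^\top$, and let $\mathbf Q$ be minus the coordinate projection onto these rows. This is two steps of block-coordinate descent, in the attention pattern of \citet{sun}. The prediction is a fixed polynomial in $w$, $x$ and finitely many empirical moments of the inputs. These moments converge in every $L^q$ as $n\to\infty$. So the prediction converges in $L^2$ to $-\sum w_Sx^S$, summed over the $2s_0d$ monomials. The limiting loss is
\[
N-2s_0d+O(d)=(N-2\bar d)_++O(d).
\]
This completes the proof. \qed

\end{document}
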